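\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}

\title{An Elementary Proof of Concentration for\\
Model Predictive Deferrable Load Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model predictive deferrable load control uses forecasts to flatten
electricity demand, so its performance is random. Chen, Gan, Low and Wierman
gave a Bernstein-type bound on the upper tail of the load variation, assuming
that valley-filling schedules exist and that the prediction errors are bounded
and independent over time. Their argument rests on a log-Sobolev inequality.
In this paper we prove the same bound, under the same assumptions, from one
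scalar moment estimate and two uses of Markov's inequality. The proof is
self-contained and allows any dependence between baseload errors and arrival
errors. When the two are independent, it improves the constant from 16 to 8.
\end{abstract}

\section{Introduction}

Loads such as electric vehicles need a fixed amount of energy by a deadline
but can draw it at flexible times. A utility can use this freedom to offset
swings in renewable generation. Since it must act on forecasts, some variation
in the aggregate load remains, and the utility would like to know how likely
this variation is to be large.

\subsection{Model predictive deferrable load control}

Gan, Wierman, Topcu, Chen and Low \cite{gan2013} proposed a model predictive
controller for this task and computed the mean of its load variation $V$.
Chen, Gan, Low and Wierman \cite{chen2014} then studied the distribution of
$V$. Their main theorem bounds $\prob(V-\ex V>x)$ when valley-filling
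schedules exist and prediction errors are bounded. A concentration result for
a related online algorithm followed in \cite{chen2015}.

The proof in \cite{chen2014} starts from Ledoux's log-Sobolev inequality for
convex functions \cite{ledoux}. A self-bounding estimate on the gradient turns
it into a differential inequality for the moment generating function. This is
integrated, and the eigenvalue that appears in the result is bounded by a
trace. We know of no published proof of the theorem by another method.

\subsection{Contributions of this paper}

\textit{We give a short, self-contained proof of the main theorem of
\cite{chen2014}, with no added assumption and no loss in the constant}
(Theorem~\ref{thm:main}).

The proof rests on the observation that the fluctuations of $V$ about its mean
need not be analyzed. For small $x$, the claimed bound follows from Markov's
inequality and so holds for every nonnegative random variable with finite
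mean. For large $x$, the mean can be discarded and a crude bound on
$\prob(V>x)$ suffices. Since $V$ is a sum of squares, convexity reduces that
bound to an estimate for a single time slot.

The tools in the crude bound are standard: Hoeffding's estimate for a bounded
variable \cite{hoeffding}, linearization of a square by a Gaussian variable as
in \cite{hkz}, and convexity for sums of dependent squares as in
\cite[Proposition 2.4]{zajkowski}. The formula for the aggregate load comes
from \cite{gan2013}. We derive each of these where it is used. What we add is
the split into two ranges of $x$, which yields the exact mean and the
Bernstein form of the bound.

\section{Model}

We work in the model of \cite{gan2013,chen2014}. There are $T$ time slots. In
slot $t$ the aggregate load is $d(t)=b(t)+\sum_n p_n(t)$, where $b$ is the
baseload and $p_n$ is the consumption of deferrable load $n$. Performance is
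measured by the \textit{load variation}
\[
V:=\frac1T\sum_{t=1}^T\bigl(d(t)-\bar d\,\bigr)^2,
\qquad \bar d:=\frac1T\sum_{t=1}^T d(t).
\]

Load $n$ draws nothing before it arrives, and must satisfy
$\underline p_n(t)\le p_n(t)\le\overline p_n(t)$ and $\sum_t p_n(t)=P_n$. The
loads that have arrived by time $t$ are numbered $1,\dots,N(t)$, and $a(t)$ is
the sum of $P_n$ over those that arrive at time $t$. The variables
$a(1),\dots,a(T)$ are independent with mean $\lambda$.

The forecast of the baseload at time $t$ is
\[
b_t(\tau)=\bar b(\tau)+\sum_{m=1}^t e(m)f(\tau-m),
\]
and the true baseload is $b=b_T$. Here $\bar b$ and $f$ are deterministic,
$f$ vanishes on negative integers, and $e(1),\dots,e(T)$ are independent with
mean zero. In particular $b_t(t)=b(t)$. Write $F(t):=\sum_{m=0}^t f(m)$.

\begin{definition}
The \textbf{prediction errors are bounded} by $\epsilon_1$ and $\epsilon_2$ if
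$|a(t)-\lambda|\le\epsilon_1$ and $|e(t)|\le\epsilon_2$ for all $t$.
\end{definition}

Unless we say so, the sequences $a$ and $e$ are not assumed to be independent
of each other.

\section{Model predictive deferrable load control}
\label{s.algorithm}

We now recall the controller, which is Algorithm~1 of \cite{chen2014}. Let
$P_n(t):=P_n-\sum_{\tau<t}p_n(\tau)$ be the energy still owed to load $n$. At
time $t$ the controller plans the remaining slots, with a pseudo load $q$
standing in for future arrivals. The planned aggregate load is
\[
d_t(\tau):=\sum_{n\le N(t)}p_n(\tau)+q(\tau)+b_t(\tau),\qquad \tau\ge t,
\]
and the plan $(p,q)$ solves
\begin{align*}
\min~~&\sum_{\tau=t}^T d_t(\tau)^2\\
\text{s.t.}~~&\underline p_n\le p_n\le\overline p_n,\quad
  \sum_{\tau=t}^T p_n(\tau)=P_n(t),\quad n\le N(t);\\
&\underline q\le q\le\overline q,\quad \sum_{\tau=t}^T q(\tau)=(T-t)\lambda.
\end{align*}
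The given bounds on $q$ satisfy $\underline q(t)=\overline q(t)=0$. The
controller applies the values $p_n(t)$ and plans afresh at time $t+1$.

\begin{definition}
A feasible plan at time $t$ is \textbf{$t$-valley-filling} if $d_t(\tau)$ is
the same for all $\tau=t,\dots,T$.
\end{definition}

As in \cite{gan2013,chen2014}, the analysis assumes that such a plan exists at
every time.

\section{Performance analysis}

\subsection{The aggregate load (previous work)}

We need only one property of the controller: it spreads each new prediction
error evenly over the slots that remain. This is a form of the computation in
\cite{gan2013}, and Appendix~\ref{app:load} proves it.

\begin{proposition}[\cite{gan2013}]\label{prop:load}
If a $t$-valley-filling plan exists for every $t$, then for $t=2,\dots,T$,
\[
d(t)-d(t-1)=\frac{\xi(t)}{T-t+1},
\]
where $\xi(t):=a(t)-\lambda+F(T-t)e(t)$.
\end{proposition}

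\subsection{Interaction between the two errors}

The proof in \cite{chen2014} writes $V=V_1+V_2$, where $V_1$ and $V_2$ are the
variations caused by $a$ alone and by $e$ alone. For independent $a$ and $e$
this is correct in expectation, but as an identity between random variables it
omits a cross term.

\begin{example}
Let $T=2$ and $f(0)=1$. Proposition~\ref{prop:load} gives
$4V=(a(2)-\lambda+e(2))^2$, whereas $4(V_1+V_2)=(a(2)-\lambda)^2+e(2)^2$.
\end{example}

We therefore work with $V$ itself. The next section shows that the theorem of
\cite{chen2014} holds as stated.

\section{Distributional analysis}

\subsection{Concentration bounds}

The case $\kappa=2$ of the following result is \cite[Theorem 1]{chen2014}.

\begin{theorem}\label{thm:main}
Assume that a $t$-valley-filling plan exists for every $t$ and that the
prediction errors are bounded by $\epsilon_1$ and $\epsilon_2$. Put
$\epsilon:=\max(\epsilon_1,\epsilon_2)$ and
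\[
\lambda_1:=\max\left(\frac{\ln T}{T},~
\frac1{T^2}\sum_{t=0}^{T-1}F^2(t)\frac{T-t+1}{t+1}\right).
\]
Then, for all $x>0$, the controller of Section~\ref{s.algorithm} satisfies
\begin{equation}\label{eq:main}
\prob(V-\ex V>x)\le
\exp\left(\frac{-x^2}{8\kappa\,\epsilon^2\lambda_1(2\ex V+x)}\right)
\end{equation}
with $\kappa=2$. If the sequences $a$ and $e$ are independent of each other,
then \eqref{eq:main} holds with $\kappa=1$.
\end{theorem}

If $\epsilon^2\lambda_1=0$, then $\epsilon=0$ or $T=1$. In that case $V=0$,
and the right side of \eqref{eq:main} is read as $0$.

The proof is in Appendix~\ref{app:main}. It also shows where the content of
the theorem lies. For $x\le16\kappa\epsilon^2\lambda_1$, the bound uses only
$V\ge0$. For larger $x$, it uses only that each deviation $d(t)-\bar d$, taken
by itself, is sub-Gaussian.

\subsection{Comparison with other approaches}

Since $V$ is a quadratic form in the errors, one might turn to the
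Hanson--Wright inequality, for which Ziemann \cite{ziemann} gives an
elementary proof. Its variance term scales as $\epsilon^4$, whereas that of
\eqref{eq:main} scales as $\epsilon^2\ex V$, which can be far smaller. The
bounds of \cite{zajkowski} also scale as $\epsilon^4$. The bound of
\cite[Theorem 1]{hkz} is centered at an upper estimate of the mean, and the
sharp inequality of \cite{skorski} requires each variance to equal its
sub-Gaussian proxy. Bellec \cite{bellec} obtains a variance-sensitive
refinement of Hanson--Wright for independent coordinates.

The shortest route that we know through a general theorem is to apply the
bounded differences inequality \cite{mcdiarmid} to the norm $\sqrt V$. This is
the classical treatment of sums of independent vectors; see
\cite[Chapter 6]{blm}. When $a$ and $e$ are independent, it too gives
$\kappa=1$. However, it leaves the main work to a multivariate concentration
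theorem, which is proved by building a Doob martingale, bounding the
conditional ranges of its increments, and optimizing a Chernoff bound. It also
does not cover arbitrary dependence between $a$ and $e$. The proof given here
needs no martingale and no entropy, and it evaluates the moment generating
function of $V$ at a single point.

\section{Conclusion}

Under the valley-filling and bounded-error assumptions, the Bernstein-type
bound for model predictive deferrable load control follows from convexity and
Markov's inequality. Lemma~\ref{lem:squares} below applies equally to any
other cost that is a sum of squares of sub-Gaussian terms.

We have not relaxed the valley-filling assumption. Also, the entropy method
passes through an intermediate bound in terms of a largest eigenvalue, which
can be smaller than the trace that defines $\lambda_1$. That refinement is not
part of the theorem, and our argument does not give it.

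\appendices

\section{Proof of Proposition \ref{prop:load}}
\label{app:load}

Every feasible plan at time $t$ has the same total
$\sum_{\tau\ge t}d_t(\tau)$, namely
\[
R(t):=\sum_{n\le N(t)}P_n(t)+(T-t)\lambda+\sum_{\tau=t}^T b_t(\tau).
\]
Among vectors with a given sum, the constant one uniquely minimizes the sum of
squares. A constant $d_t$ is feasible by assumption, so the chosen $d_t$ is
constant. Since $q(t)=0$ and $b_t(t)=b(t)$, its value is $d(t)$. Thus
$R(t)=(T-t+1)d(t)$.

From time $t-1$ to time $t$, the three terms of $R$ change by
\[
a(t)-\sum_n p_n(t-1),\quad -\lambda,\quad F(T-t)e(t)-b(t-1),
\]
which add up to $\xi(t)-d(t-1)$. Hence
\[
(T-t+1)d(t)-(T-t+2)d(t-1)=\xi(t)-d(t-1),
\]
and the claim follows. \qed

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

For $w\ge0$, call a random variable $Y$ \emph{$w$-sub-Gaussian} if
$\ex\exp(\theta Y)\le\exp(\theta^2w/2)$ for all real $\theta$.

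\begin{lemma}\label{lem:squares}
Let $Y_t$ be $w_t$-sub-Gaussian for $t=1,\dots,T$, with any joint
distribution, and let $L>0$ satisfy $\sum_t w_t\le L$. Put $Z:=\sum_tY_t^2$
and $\mu:=\ex Z$. Then for all $x>0$,
\[
\prob(Z>\mu+x)\le\exp\left(-\frac{x}{4L}\cdot\frac{x}{2\mu+x}\right).
\]
\end{lemma}

\begin{proof}
We may assume $\mu>0$, since otherwise $Z=0$ almost surely. Drop the terms
with $w_t=0$, which vanish almost surely, and enlarge the other $w_t$ so that
$\sum_t w_t=L$.

Let $g$ be a standard normal variable independent of the $Y_t$. Averaging the
middle expression below first over $g$, or else first over $Y_t$, gives
\[
\ex\exp\Bigl(\frac{Y_t^2}{3w_t}\Bigr)
=\ex\exp\Bigl(gY_t\sqrt{\tfrac{2}{3w_t}}\Bigr)
\le\ex\exp\Bigl(\frac{g^2}{3}\Bigr)=\sqrt3 .
\]
Now $Z/(3L)$ is the average of the $Y_t^2/(3w_t)$ with weights $w_t/L$. By
convexity, $\ex\exp(Z/(3L))\le\sqrt3$. In particular $\mu$ is finite.

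If $x\ge8L$, Markov's inequality for $\exp(Z/(3L))$ gives
\[
\prob(Z>x)\le\sqrt3\exp\Bigl(-\frac{x}{3L}\Bigr)
\le\exp\Bigl(-\frac{x}{4L}\Bigr),
\]
because $\exp(x/(12L))\ge\exp(2/3)>\sqrt3$. This suffices, since
$x/(2\mu+x)\le1$.

If $x\le8L$, Markov's inequality for $Z$ gives
\begin{align*}
\prob(Z>\mu+x)\le\frac{\mu}{\mu+x}
&=\exp\Bigl(-\int_\mu^{\mu+x}\frac{dv}{v}\Bigr)\\
&\le\exp\Bigl(-2\cdot\frac{x}{2\mu+x}\Bigr),
\end{align*}
because the average of the convex function $1/v$ over an interval is at least
its value at the midpoint. This suffices, since $x/(4L)\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume $\epsilon^2\lambda_1>0$. Put $Y_t:=(d(t)-\bar d\,)/\sqrt T$, so that
$V=\sum_tY_t^2$. By Proposition~\ref{prop:load}, the error $\xi(\tau)$ adds
$\xi(\tau)/(T-\tau+1)$ to each of the last $T-\tau+1$ slots, and therefore
adds $\xi(\tau)/T$ to $\bar d$. Thus
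\[
Y_t=\frac1{\sqrt T}\sum_{\tau=2}^T u_{t\tau}\,\xi(\tau),\qquad
u_{t\tau}:=\frac{\mathbf 1\{t\ge\tau\}}{T-\tau+1}-\frac1T,
\]
and expanding the square gives
\begin{equation}\label{eq:u}
\sum_{t=1}^T u_{t\tau}^2=\frac1{T-\tau+1}-\frac1T .
\end{equation}

If $\ex X=0$ and $|X|\le\epsilon$, then bounding the exponential by its chord
on $[-\epsilon,\epsilon]$ gives
\[
\ex\exp(\theta X)\le\cosh(\theta\epsilon)\le\exp(\theta^2\epsilon^2/2).
\]
Write $Y_t=Y_t^a+Y_t^e$, separating the terms in $a-\lambda$ from those in
$e$. Each part is a sum of independent terms, so the two parts are
$\alpha_t$- and $\beta_t$-sub-Gaussian respectively, with
\[
\alpha_t:=\frac{\epsilon^2}{T}\sum_{\tau=2}^T u_{t\tau}^2,\qquad
\beta_t:=\frac{\epsilon^2}{T}\sum_{\tau=2}^T u_{t\tau}^2F^2(T-\tau).
\]
Hence $Y_t$ is $\kappa(\alpha_t+\beta_t)$-sub-Gaussian. For $\kappa=1$ this
follows from the independence of $a$ and $e$. For $\kappa=2$ it follows from
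the Cauchy--Schwarz inequality
\[
\ex\exp(\theta Y_t)\le
\bigl(\ex\exp(2\theta Y_t^a)\;\ex\exp(2\theta Y_t^e)\bigr)^{1/2}.
\]

Finally, by \eqref{eq:u} with $j=T-\tau$,
\begin{align*}
\sum_{t=1}^T\alpha_t
&=\frac{\epsilon^2}{T}\sum_{j=0}^{T-2}\Bigl(\frac1{j+1}-\frac1T\Bigr)
 =\frac{\epsilon^2}{T}\sum_{k=2}^T\frac1k\le\epsilon^2\lambda_1,\\
\sum_{t=1}^T\beta_t
&=\frac{\epsilon^2}{T^2}\sum_{j=0}^{T-2}F^2(j)\frac{T-j-1}{j+1}
 \le\epsilon^2\lambda_1 .
\end{align*}
Lemma~\ref{lem:squares} with $L=2\kappa\epsilon^2\lambda_1$ now gives
\eqref{eq:main}.
\end{proof}

\end{document}
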